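\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.1in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\biboptions{sort&compress}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathbb B^d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}
\title{Feature Qualification by Deep Nets:\\ A Short Proof via a Pole of the Sigmoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao and Lin constructed a linear deep sigmoid net operator whose approximation rate detects the smoothness and radialness of a target function. This paper gives a short, self-contained proof of their qualification theorems. The sigmoids used at scale $2n$ have complex poles that those used at scale $n$ cannot cancel. Hence the two approximants can be close only if the finer one oscillates little. This fact replaces the $K$-functionals and the recursions over scales in the original argument. It also covers the Lipschitz endpoint $\alpha=1$, where that argument loses a logarithm.
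\end{abstract}
\end{frontmatter}

\section{Introduction}

Deep nets approximate many kinds of functions efficiently, radial functions among them \cite{CLZ}. Feature qualification asks for the converse: what does a small approximation error reveal about the target? For smoothness alone, inverse theorems answer this question for polynomials \cite{DL} and for certain shallow nets \cite{QY}. Cao and Lin \cite{CL} considered two features at once. Their main result \cite[Theorem 4.1]{CL} says that a nearly radial function, approximated by their operator at the rate $n^{-\alpha}$ with $0<\alpha\le1$, is nearly H\"older continuous of order $\alpha$. A companion result \cite[Theorem 4.2]{CL} deduces radialness from the same rate.

The proof in \cite{CL} passes through a Stechkin--Marchaud inequality. It uses six lemmas: two Bernstein inequalities, two equivalences for $K$-functionals, and two recursions modelled on \cite{vW}. Our purpose is to replace them by one observation. After summation by parts, the univariate approximant at scale $n$ is a combination of sigmoids whose coefficients are increments of the target. In the difference of the approximants at scales $2n$ and $n$, each increment on the finer grid appears as a residue at a pole of its own. By compactness, the largest increment is bounded by a constant times the size of this difference on the real interval. Smoothness at scale $1/n$ then follows from the triangle inequality.

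The ingredients have precedents. Poles of the activation were used by Fefferman \cite{Fef}, and later by Vla\v{c}i\'c and B\"olcskei \cite{VB}, to show that a net is determined by its output. Our key lemma is a uniform version of the simplest case of that idea. Summation by parts is standard for neural network operators; see, for example, \cite{AR}. Bounds for smoothness by the errors at two scales are strong converse inequalities in the sense of Ditzian and Ivanov \cite{DI}. The closest one we know is that of Acar and Draganov \cite{AD} for generalized sampling operators, obtained with Voronovskaja and Bernstein inequalities; see also \cite{Kol}. For $\alpha<1$, the usual short route to an inverse theorem is the iteration of Berens and Lorentz \cite{BL}. The case $\alpha=1$ requires more, and has been treated separately for sampling Kantorovich operators \cite{CCV} and max-product operators \cite{BV}. The proof below has no iteration and is the same for all $0<\alpha\le1$.

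Section \ref{sec2} fixes the definitions. Section \ref{sec3} describes the operator and its approximation error, and Section \ref{sec4} states the qualification theorems. Section \ref{sec5} proves the two-scale inequality. The remaining proofs are in Section \ref{sec6}.

\section{Data Features and Feature Qualification}\label{sec2}

Let $\B$ be the closed Euclidean unit ball in $\mathbb R^d$ and let $\mathbf e_d=(0,\dots,0,1)^T$. Since the operator uses point values, all target functions are bounded and defined everywhere. We write $\|\cdot\|$ for the supremum norm and
$$
\omega(g,h)=\sup_{|s-t|\le h}|g(s)-g(t)|
$$
for the modulus of continuity. For univariate functions both are taken over $[-1,1]$, except that $[0,1]$ is used for the profile $g_f$ below. The following notions come from \cite{CL}.

\begin{definition}
Let $\tau,\nu\ge0$, $c>0$ and $0<\alpha\le1$. A function $f$ on $\B$ belongs to $\mathcal R_\tau$ if it has a profile $g_f:[0,1]\to\mathbb R$ with $|f(x)-g_f(\|x\|_2^2)|\le\tau$ for all $x$. It belongs to $Lip^{\alpha,c}$ if $|f(x)-f(y)|\le c\|x-y\|_2^\alpha$ for all $x,y$. It belongs to $Lip^{\alpha,c,\nu}$ if $\|f-\tilde f\|\le\nu$ for some $\tilde f\in Lip^{\alpha,c}$.
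\end{definition}

\begin{definition}
Operators $G_n$ qualify a class $\Theta_2$ at the rate $u_n$, conditioned on a class $\Theta_1$, if $f\in\Theta_1$ and $\|f-G_nf\|\le u_n$ imply $f\in\Theta_2$.
\end{definition}

When smoothness is being qualified, the error bound is assumed for every $n$. This is how it is used in \cite{CL}, and finitely many $n$ would not suffice for the conclusion stated there. Indeed, a small multiple of the indicator of $\{\|x\|_2\le1/2\}$ lies in $\mathcal R_0$ and meets any finite list of positive error bounds, but it is discontinuous. We shall also show what finitely many scales do imply. For radialness, one scale is enough.

\section{The Deep-Net-Operator and Its Approximation Error}\label{sec3}

Let $\sigma(t)=1/(1+\ee^{-t})$. The first hidden layer is a square gate, as in \cite{CLZ}. We allow any continuous $N_\varepsilon:\B\to\mathbb R$ with
\begin{equation}\label{gate}
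\bigl|N_\varepsilon(x)-\|x\|_2^2\bigr|\le d\varepsilon,\qquad x\in\B .
\end{equation}
An example with $3d$ neurons is
\begin{equation}\label{example}
N_\varepsilon(x)=\sum_{\ell=1}^d q(x^{(\ell)}),\qquad
q(t)=\frac{\sigma(-1+ht)+\sigma(-1-ht)-2\sigma(-1)}{h^2\max_{|u+1|\le h}\sigma''(u)},
\end{equation}
with $h\in(0,1)$ small. For $|t|\le1$ the numerator equals $h^2t^2\sigma''(u)$ for some $|u+1|\le h$, and $\sigma''>0$ on $(-\infty,0)$. So $0\le q(t)\le t^2$, and $q(t)\to t^2$ uniformly as $h\to0$. In particular, this gate takes values in $[0,1]$.

The second hidden layer uses the kernel of Chen and Cao \cite{CC},
\begin{equation}\label{phi}
\varphi(t)=\frac{\sigma(t+1)-\sigma(t-1)}2=\frac{\sinh1}{2(\cosh t+\cosh1)}.
\end{equation}
Extend each bounded $g:[-1,1]\to\mathbb R$ by $g(-1)$ on the left and by $g(1)$ on the right, and put
$$
T_ng(t)=\sum_{|j|\le2n}g(j/n)\varphi(nt-j),\qquad
S_ng(t)=\sum_{j\in\mathbb Z}g(j/n)\varphi(nt-j).
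$$
Thus $T_ng$ is the shallow net denoted by $G^*_{n,g}$ in \cite{CL}.

\begin{lemma}\label{kernel}
The kernel $\varphi$ is even and positive, and
$$
\sum_{j\in\mathbb Z}\varphi(t-j)=1,\qquad |\varphi'|\le\varphi,\qquad \varphi(t)\le(\sinh1)\ee^{-|t|}.
$$
Moreover, with an absolute constant $\theta<1$,
\begin{equation}\label{basic}
\sup_{\mathbb R}|(T_ng)'|\le n\|g\|,\qquad
\|S_ng-T_ng\|\le2\ee^{-n}\|g\|,\qquad
\sup_{\mathbb R}|T_1g|\le\theta\|g\|.
\end{equation}
\end{lemma}

The deep-net-operator is
\begin{equation}\label{operator}
G_{n,\varepsilon}f(x)=T_ng\bigl(N_\varepsilon(x)\bigr),\qquad
g(t)=f\bigl(\eta(t)\mathbf e_d\bigr)\quad(|t|\le1).
\end{equation}
We consider two choices of sampling nodes: $\eta(t)=t$ and $\eta(t)=\sqrt{|t|}$.

The first is the choice printed in \cite{CL}. The second corrects a mismatch in it, since the gate approximates $\|x\|_2^2$ and not $\|x\|_2$. For instance, if $\eta(t)=t$ and $f(x)=\|x\|_2^2$, then $G_{n,\varepsilon}f(x)\to\|x\|_2^4$ as $n\to\infty$ and $\varepsilon\to0$. The direct estimate \cite[Theorem 3.1]{CL} therefore fails for the printed nodes. For the corrected nodes it holds with smaller constants.

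\begin{theorem}\label{direct}
Let $\eta(t)=\sqrt{|t|}$ and $|N_\varepsilon|\le1$. If $f\in\mathcal R_\tau$ has profile $g_f$, then
$$
\|f-G_{n,\varepsilon}f\|\le2\tau+d\,\omega(g_f,\varepsilon)+6\,\omega(g_f,1/n)+2\ee^{-n}\|f\|.
$$
\end{theorem}

The condition $|N_\varepsilon|\le1$ is used tacitly in \cite{CL} and holds for \eqref{example}. The qualification theorems need neither this condition nor the correction of the nodes.

\section{Feature Qualification by the Deep-Net-Operator}\label{sec4}

In the next two theorems, $\eta$ is either choice of nodes and the gates are subject only to \eqref{gate}. Put
$$
\rho(x,y)=\bigl|\|x\|_2^2-\|y\|_2^2\bigr|\le\min\{1,\,2\|x-y\|_2\},\qquad x,y\in\B .
$$

\begin{theorem}\label{main}
There is a constant $K$, depending only on $d$, with the following property. Let $0<\alpha\le1$, $A>0$ and $0<\varepsilon_k\le k^{-1-\alpha}$. If
\begin{equation}\label{rate}
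\|f-G_{k,\varepsilon_k}f\|\le Ak^{-\alpha}
\end{equation}
for $k=1,\dots,n$, then
\begin{equation}\label{conclusion}
|f(x)-f(y)|\le KA\bigl(\rho(x,y)^\alpha+n^{-\alpha}\bigr),\qquad x,y\in\B,
\end{equation}
and $f\in\mathcal R_\delta\cap Lip^{\alpha,2KA,\delta}$ with $\delta=KAn^{-\alpha}$. If \eqref{rate} holds for every $k$, then $f\in\mathcal R_0\cap Lip^{\alpha,2KA}$.
\end{theorem}

Given $c>0$, take $A=c_1:=c/(2K)$. The last assertion gives $f\in Lip^{\alpha,c}\subseteq Lip^{\alpha,c,2\tau}$ for every $\tau\ge0$. So the operator qualifies $Lip^{\alpha,c,2\tau}$ at the rate $c_1n^{-\alpha}$, conditioned on $\mathcal R_\tau$. This is \cite[Theorem 4.1]{CL}. The constant $c_1$ is independent of $f$ and $\alpha$, and the condition $f\in\mathcal R_\tau$ is not needed.

The next statement is \cite[Theorem 4.2]{CL}, with an explicit constant.

\begin{theorem}\label{radial}
Let $0<\alpha\le1$, $c,c_2>0$, $0<\varepsilon\le n^{-1-\alpha}$ and $0\le\nu\le n^{-\alpha}$. If $f\in Lip^{\alpha,c,\nu}$ and $\|f-G_{n,\varepsilon}f\|\le c_2n^{-\alpha}$, then $f\in\mathcal R_\tau$ for all $\tau\ge C'n^{-\alpha}$, where $C'=c_2+d(c_2+3c+6)$.
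\end{theorem}

Theorem \ref{direct}, together with \eqref{conclusion} as $n\to\infty$, identifies the class that the rate detects.

\begin{corollary}\label{char}
Take $\eta(t)=\sqrt{|t|}$, the gate \eqref{example}, $0<\alpha\le1$ and $0<\varepsilon_n\le n^{-1-\alpha}$. Then $\|f-G_{n,\varepsilon_n}f\|=\mathcal O(n^{-\alpha})$ if and only if $f(x)=g_f(\|x\|_2^2)$ with $g_f$ H\"older continuous of order $\alpha$ on $[0,1]$.
\end{corollary}

\begin{remark}
The argument of \cite{CL} bounds a modulus of continuity by $Cn^{-1}\sum_{k\le n}k^{-\alpha}$. For $\alpha=1$ this has order $n^{-1}\log n$, which does not give the Lipschitz condition. Bernstein inequalities alone cannot close the gap. Piecewise linear interpolation at the nodes $j/n$ satisfies both of those used in \cite{CL}, yet it approximates the non-Lipschitz function $t\log|t|$ with error $\mathcal O(1/n)$. Some further property of the kernel must be used, and for us it is the pole of $\sigma$. As a result, we do not treat the other activations suggested in \cite[Remark 4.1]{CL}. Since we argue by compactness, we also give no numerical value for $K$.
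\end{remark}

\begin{remark}
In Corollary \ref{char}, smoothness must be measured on the profile. The function $f(x)=\|x\|_2^\alpha$ lies in $\mathcal R_0\cap Lip^{\alpha,1}$, but with the corrected nodes and the gate \eqref{example} its error at the origin is at least $\varphi(1)n^{-\alpha/2}$. Thus the rate claimed in \cite[Corollary 3.1]{CL} fails for both choices of nodes. We do not assert that corollary, or the optimality statements derived from it in \cite[Corollaries 3.2 and 4.1]{CL}.
\end{remark}

\section{Stepping Stone: Lower Bound for Approximation via a Pole}\label{sec5}

Theorem \ref{main} rests on the following comparison of two scales.

\begin{theorem}\label{twoscale}
There is an absolute constant $C_0$ such that, for every bounded $g:[-1,1]\to\mathbb R$ and every $n\ge1$,
$$
\omega(S_{2n}g,1/n)\le C_0\|S_{2n}g-S_ng\|.
$$
\end{theorem}

We need one lemma.

\begin{lemma}\label{pole}
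There is an absolute constant $\gamma>0$ with the following property. If $(u_j)$ and $(v_j)$ are sequences in $[-2,2]$ with $u_0=1$, then
$$
F(z)=\sum_{j\in\mathbb Z}u_j\bigl[\sigma(z-j)-\sigma(-j)\bigr]
+\sum_{j\in\mathbb Z}v_j\Bigl[\sigma\Bigl(\frac{z-j}2\Bigr)-\sigma\Bigl(-\frac j2\Bigr)\Bigr]
$$
satisfies $\max_{[0,1]}|F|\ge\gamma$.
\end{lemma}

\begin{proof}
The function $\sigma$ is meromorphic on $\mathbb C$, with poles exactly at the odd multiples of $\pi\ii$. It satisfies $\sigma(w)=1-\sigma(-w)$, and $|\sigma(w)|\le2\ee^{\operatorname{Re}w}$ when $\operatorname{Re}w\le-1$. So on any fixed disc both brackets are holomorphic and $\mathcal O(\ee^{-|j|/2})$ for large $|j|$. Hence $F$ is meromorphic on $\mathbb C$.

The only term with a pole at $z=\pi\ii$ is $u_0[\sigma(z)-\sigma(0)]$. Thus $F$ is not identically zero, and the identity theorem gives $\max_{[0,1]}|F|>0$.

The admissible pairs $(u,v)$ form a compact set in the product topology. The series converge uniformly in $(u,v)$ and $z\in[0,1]$, so $\max_{[0,1]}|F|$ is a continuous function on this set. Being positive, it has a positive minimum.
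\end{proof}

\begin{proof}[Proof of Theorem \ref{twoscale}]
Insert the first formula of \eqref{phi} into $S_m(g-g(-1))$ and collect the coefficient of each sigmoid. The series converge absolutely, because $g-g(-1)$ vanishes on $(-\infty,-1]$. We obtain
\begin{equation}\label{abel}
S_mg(t)=g(-1)+\sum_ja_{m,j}\,\sigma(mt-j),\qquad
a_{m,j}=\frac12\Bigl[g\Bigl(\frac{j+1}m\Bigr)-g\Bigl(\frac{j-1}m\Bigr)\Bigr],
\end{equation}
where $a_{m,j}=0$ for $|j|>m$.

Let $M=\max_j|a_{2n,j}|$. Since $\sigma$ is increasing, telescoping gives, for $0\le h\le1/n$,
\begin{equation}\label{osc}
|S_{2n}g(t+h)-S_{2n}g(t)|\le M\sum_{j\in\mathbb Z}\bigl[\sigma(2nt+2-j)-\sigma(2nt-j)\bigr]=2M.
\end{equation}

It remains to bound $M$, which we may assume positive. Choose $p$ with $|a_{2n,p}|=M$. Replacing $g(t)$ by $g(-t)$ if necessary, we may assume $-2n\le p\le0$. Put $D=S_{2n}g-S_ng$ and
$$
F(z)=\frac1{a_{2n,p}}\Bigl[D\Bigl(\frac{p+z}{2n}\Bigr)-D\Bigl(\frac p{2n}\Bigr)\Bigr].
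$$
By \eqref{abel}, $F$ has the form in Lemma \ref{pole}, with
$$
u_j=\frac{a_{2n,p+j}}{a_{2n,p}},\qquad v_{2j-p}=-\frac{a_{n,j}}{a_{2n,p}},
$$
and all other entries of $v$ equal to zero. Clearly $u_0=1$ and $|u_j|\le1$. Also $|v_j|\le2$, because $a_{n,j}=a_{2n,2j-1}+a_{2n,2j+1}$. For $z\in[0,1]$ the point $(p+z)/(2n)$ lies in $[-1,1]$, so the lemma gives $\gamma\le2\|D\|/M$. With \eqref{osc}, this proves the theorem with $C_0=4/\gamma$.
\end{proof}

The Stechkin--Marchaud inequality \cite[Theorem 5.1]{CL} is no longer needed, but it follows by averaging.

\begin{corollary}
Let $E_k=\|g-T_kg\|$. With an absolute constant $C$,
$$
\omega(g,1/n)+\frac{\|g\|}n\le\frac Cn\sum_{k=1}^nE_k.
$$
\end{corollary}

\begin{proof}
By \eqref{basic}, $\|g\|\le E_1/(1-\theta)$. This handles the second term on the left and the case $n=1$. Theorem \ref{twoscale} and \eqref{basic} give, with an absolute constant $C_1$,
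$$
\omega(g,1/k)\le(2+C_0)\bigl(\|g-S_kg\|+\|g-S_{2k}g\|\bigr)\le C_1\bigl(E_k+E_{2k}+\ee^{-k}E_1\bigr).
$$
For $n\ge2$, average over $1\le k\le n/2$ and use $\omega(g,1/n)\le\omega(g,1/k)$.
\end{proof}

\section{Proofs}\label{sec6}

We begin with the elementary properties of the kernel.

\begin{proof}[Proof of Lemma \ref{kernel}]
The sum $\sum_j\varphi(t-j)$ telescopes to $1$ by the first formula in \eqref{phi}. The other properties of $\varphi$ are immediate from the second formula. The first bound in \eqref{basic} follows from $|\varphi'|\le\varphi$. The second holds because, for $|t|\le1$,
$$
\sum_{|j|>2n}\varphi(nt-j)\le2(\sinh1)\sum_{m>n}\ee^{-m}=(1+\ee^{-1})\ee^{-n}.
$$
Finally, $\sum_{|j|\le2}\varphi(t-j)$ is continuous, is less than $1$ everywhere, and tends to $0$ at infinity. Its supremum $\theta$ is therefore less than $1$.
\end{proof}

From now on, $g$ is the function in \eqref{operator}. Note that $\|g\|\le\|f\|$.

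\begin{proof}[Proof of Theorem \ref{direct}]
Put $s=N_\varepsilon(x)$. We have $|g(t)-g_f(\min\{|t|,1\})|\le\tau$ on $\mathbb R$. So \eqref{gate} and the subadditivity of $\omega$ give
$$
|f(x)-g(j/n)|\le2\tau+d\,\omega(g_f,\varepsilon)+\bigl\lceil|ns-j|\bigr\rceil\,\omega(g_f,1/n).
$$
Multiply by $\varphi(ns-j)$ and sum over $j$ to bound $|f(x)-S_ng(s)|$. For each integer $m\ge0$, at most two $j$ satisfy $m<|ns-j|\le m+1$. Hence
$$
\sum_j\bigl\lceil|ns-j|\bigr\rceil\varphi(ns-j)\le2(\sinh1)\sum_{m\ge0}(m+1)\ee^{-m}=\frac{2\sinh1}{(1-\ee^{-1})^2}<6.
$$
Since $|s|\le1$, replacing $S_ng(s)$ by $T_ng(s)$ costs at most $2\ee^{-n}\|f\|$.
\end{proof}

We now deduce the main theorem from Theorem \ref{twoscale}.

\begin{proof}[Proof of Theorem \ref{main}]
The case $k=1$ of \eqref{rate}, together with \eqref{basic}, gives $\|f\|\le A+\theta\|f\|$. So $\|f\|\le A/(1-\theta)$. Put $B=(d+3)A/(1-\theta)$. By \eqref{rate}, \eqref{gate} and \eqref{basic}, for $k\le n$ and $x\in\B$,
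\begin{equation}\label{reduce}
\bigl|f(x)-S_kg(\|x\|_2^2)\bigr|\le Ak^{-\alpha}+\bigl(dk\varepsilon_k+2\ee^{-k}\bigr)\|f\|\le Bk^{-\alpha}.
\end{equation}

Let $2k\le n$ and $D=S_{2k}g-S_kg$. By \eqref{reduce}, $|D|\le2Bk^{-\alpha}$ on $[0,1]$. The numbers $g(t)$ and $g(-t)$ are values of $f$ at points of equal norm, so \eqref{reduce} also gives $|g(t)-g(-t)|\le2Bk^{-\alpha}$. The operators $S_m$ commute with reflection and have norm one. Hence $|D(t)-D(-t)|\le4Bk^{-\alpha}$, and so $\|D\|\le6Bk^{-\alpha}$. Theorem \ref{twoscale}, with \eqref{reduce} at scale $2k$, now yields
\begin{equation}\label{local}
|f(x)-f(y)|\le(2+6C_0)Bk^{-\alpha}\qquad\text{whenever }\rho(x,y)\le1/k.
\end{equation}

Define $K$ by $KA=4(2+6C_0)B$. For $n=1$, \eqref{conclusion} follows from $\|f\|\le B$. For $n\ge2$ and given $x,y$, put $h=\max\{\rho(x,y),2/n\}\le1$ and $k=\lfloor1/h\rfloor$. Then $2k\le n$ and $\rho(x,y)\le1/k\le2h$. Since $(2h)^\alpha\le4(\rho(x,y)^\alpha+n^{-\alpha})$, inequality \eqref{local} gives \eqref{conclusion}. If \eqref{rate} holds for every $k$, letting $n\to\infty$ gives $f\in\mathcal R_0\cap Lip^{\alpha,2KA}$.

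For finite $n$, use McShane's formula \cite{McS}:
$$
\tilde f(x)=\inf_{y\in\B}\bigl\{f(y)+KA\rho(x,y)^\alpha\bigr\}.
$$
Inequality \eqref{conclusion} and the choice $y=x$ give $f-\delta\le\tilde f\le f$. Since $\rho^\alpha$ satisfies the triangle inequality, $|\tilde f(x)-\tilde f(x')|\le KA\rho(x,x')^\alpha$. Thus $\tilde f\in\mathcal R_0\cap Lip^{\alpha,2KA}$, and $f\in\mathcal R_\delta\cap Lip^{\alpha,2KA,\delta}$.
\end{proof}

The last proof uses only Lemma \ref{kernel}.

\begin{proof}[Proof of Theorem \ref{radial}]
Put $P=T_ng$ and $m=c+2$, so that $\|f-f(0)\|\le m$. Write
$$
P-f(0)=U-V,\qquad U=T_n\bigl(g-f(0)\bigr),\qquad V(t)=f(0)\sum_{|j|>2n}\varphi(nt-j).
$$
By Lemma \ref{kernel}, $|U|\le m$, $|U'|\le nm$ and $|V'|\le n|V|$ on $\mathbb R$. On the compact interval $J=N_\varepsilon(\B)$, the hypothesis gives $|P-f(0)|\le c_2+m$. Hence $|V|\le c_2+2m$ and $|P'|\le n(c_2+3m)$ on $J$.

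Let $r(t)$ be the point of $J$ nearest to $t$, and put $g_f(t)=P(r(t))$. By \eqref{gate}, $|r(\|x\|_2^2)-N_\varepsilon(x)|\le d\varepsilon$. Therefore
\[
\bigl|f(x)-g_f(\|x\|_2^2)\bigr|\le c_2n^{-\alpha}+dn\varepsilon(c_2+3m)\le C'n^{-\alpha}.\qedhere
\]
\end{proof}

\end{document}
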